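\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\xs}{x^{*}}

\title{The Limits of Constraint-Propagation Rounding\\ in Extended Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Constraint-propagation rounding (CPR), the rounding step of the feasibility pump, relies on bound propagation to avoid infeasible fixings. We ask whether a better formulation can make it reliable. Our main result is a lower bound for the $n\times n$ assignment problem, whose LP relaxation is exact. Take any mixed-integer linear formulation that keeps every assignment, with arbitrary real coefficients and auxiliary variables. Let its size count the variables, the nonzeros, and the domain sizes of all but $k\le n^{1/7}$ integer variables. For every $\gamma>0$ there is $c>0$ such that, if $n$ is large and the size is at most $2^{cn^{1/3}/((k+1)\ln n)}$, then propagation run to its limit accepts fixings that leave no matching with more than $\gamma n$ edges. If CPR decides the assignment variables first, by increasing fractionality, it then ends at $\ell_1$ distance at least $(1-\gamma)n$ from feasibility on almost all LP points from an explicit distribution. Earlier bounds for this problem unroll propagation into a circuit and so need a limit on the number of its steps. Ours does not. The restriction on integer domains is necessary. Every pure binary program has a formulation of polynomial encoding length, with general integers, on which CPR with exact propagation and binaries first finds a feasible point whenever one exists.
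\end{abstract}

%======================================================================
\section{Introduction}
\label{sec:intro}

The feasible set of a mixed-integer linear program (MILP) has the form
\begin{equation}\label{eq:milp}
\{w \;:\; Aw\le b,\; w\in B_0,\; w_j\in\Z\ (j\in I)\},
\end{equation}
where $B_0$ is a box and $I$ indexes the integer variables. The feasibility pump~\cite{FGL} searches for a point of this set by alternating between rounding and projection onto the linear programming (LP) relaxation. Since FP~2.0~\cite{FP20}, the standard rounder has been \emph{constraint-propagation rounding} (CPR). It fixes one variable, tightens the bounds of the others row by row, and repeats.

Recent pumps compute the projection with first-order methods~\cite{Scylla,cuOpt,PDFP}. These need not return a vertex, so the rounder can face a fractional point even when the relaxation is exact. Liu, Lu and Mazumder~\cite{PDFP} speed up the rounder by fixing a whole batch of variables and using propagation as a \emph{guard} that accepts or rejects the batch. They model propagation by its largest fixed point and prove that, in this model, the guarded rounder returns a CPR rounding. As they note, that rounding need not be feasible.

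This leaves a more basic question. The strength of propagation depends on how the problem is written. Cutting planes, clique inequalities, probing implications, learned conflicts and auxiliary variables can all increase it. Can they increase it so far that every accepted fixing has a feasible completion? In particular, can propagation on some compact formulation replace the LP whenever the LP itself suffices?

For Boolean encodings the answer is no~\cite{BKNW}. Each variable changes at most once, so propagation unrolls into a small monotone circuit, and small monotone circuits cannot decide bipartite matching~\cite{Razborov,CGRSS}. This argument fails for the model of~\cite{PDFP}. With continuous variables, no function of the number of nonzeros bounds the number of propagation steps, and the limit is itself the solution of an LP~\cite{BCLL}. With general integers, computing the limit is NP-hard~\cite{BKNV}.

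We show that these two kinds of variables behave in opposite ways. We make three contributions.
\begin{enumerate}[nosep]
\item \textbf{A lower bound for monotone systems with feedback} (Section~\ref{sec:systems}). We study systems $u\le f(G,u)$ of monotone rules on real numbers, each with at most two arguments, whose input is a graph $G$. Suppose that such a system is small, has connected solution sets, and is solvable at every perfect matching. We prove that it is also solvable at almost all graphs from an explicit distribution, although these have only small matchings. The hypothesis holds for concave rules and for nonexpansive rules.
\item \textbf{A lower bound for formulations of the assignment problem} (Section~\ref{sec:lower}). Let a formulation keep every assignment and have only binary and continuous variables. If the guard accepts only fixings that can be completed, then the formulation has size $2^{\Omega(n^{1/3}/\ln n)}$. Allowing $k\le n^{1/7}$ integer variables with arbitrary domains divides the exponent by at most $k+1$. Below a size of this form, CPR can be essentially no better than nearest rounding. We prove this for two rankings of the assignment variables, in both of which the auxiliary variables are decided last.
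\item \textbf{General integers make CPR exact} (Section~\ref{sec:universal}). To any pure binary program with $n$ variables and $m$ rows we add $n(n+m)$ general integers. In the fixed-point model, CPR with binaries first then finds a feasible point from every LP point, provided one exists. This is not an efficient algorithm, since the domains are exponentially large. It shows that the lower bound cannot ignore integer domains.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} defines the model and collects tools. Sections~\ref{sec:systems}--\ref{sec:universal} prove the three results, and Section~\ref{sec:conclusion} lists what remains open.

%======================================================================
\section{Related work}
\label{sec:related}

In this section, we place our results among earlier ones and identify the ideas that we borrow.

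\paragraph{Formulations that avoid backtracking.}
Bessiere et al.~\cite{BKNW} is the closest prior work. They show that decompositions of a constraint into clauses, under unit propagation, are equivalent to monotone Boolean circuits. They deduce that the all-different constraint has no polynomial decomposition that enforces domain consistency. Their result covers small, explicitly listed domains, but not continuous variables. Davarnia and Hooker~\cite{DH} call a 0--1 model LP-consistent if every partial assignment accepted by the LP relaxation can be completed. The standard assignment model is LP-consistent, so our result separates the LP test from the propagation test on all compact formulations with binary and continuous variables.

\paragraph{Propagation as a fixed point.}
Belotti et al.~\cite{BCLL} compute the limit of propagation on continuous variables by an LP. Bordeaux et al.~\cite{BKNV} prove NP-hardness for integer variables, and Lagarias~\cite{Lagarias} had shown that integer programs with two variables per inequality are hard. Section~\ref{sec:universal} follows their idea of storing a search in one large integer. What it adds is a formulation that answers all partial fixings through propagation alone.

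\paragraph{Monotone complexity.}
We use Razborov's method of approximations~\cite{Razborov}. Lower bounds for acyclic circuits with real values are due to Pudl\'ak~\cite{Pudlak} and Haken and Cook~\cite{HC}. Cavalar et al.~\cite{CGRSS} prove the bound $2^{n^{1/3-o(1)}}$ for bipartite matching on monotone Boolean circuits. Our Lemma~\ref{lem:sunflower} adapts their reduction to robust sunflowers, and our exponent comes from it. We claim no improvement for circuits. Conditioning on a small core, as in Lemma~\ref{lem:spread}, is standard in work on sunflowers and lifting~\cite{ALWZ,LMMPZ}. The new difficulty is that the method makes a small error at each step, while we allow any number of steps. Sheshadri~\cite{Sheshadri} proves lower bounds for circuits of monotone linear programs~\cite{OP}, charging the bit length of the data. No bound of that kind can hold for the assignment problem, which one small LP decides.

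\paragraph{The number of integer variables.}
Cevallos, Weltge and Zenklusen~\cite{CWZ} bound the number of integer variables in small mixed-integer formulations of polytopes. We count only integer variables with large domains. We sort solutions into congruence classes, as in the midpoint lemma of Lubin, Vielma and Zadik~\cite{LVZ}, and then find a lattice point of large depth, a variant of the integer centerpoints of Basu and Oertel~\cite{BO}.

%======================================================================
\section{Background}
\label{sec:background}

In this section, we define propagation, CPR and formulations (Section~\ref{sec:model}), and recall two probabilistic tools (Section~\ref{sec:tools}).

\paragraph{Notation.} Inequalities between vectors, strict or not, hold in every component. A \emph{graph} is a set of edges of the complete bipartite graph $K_{n,n}$, and $|\lambda|$ is the number of edges of a graph $\lambda$. We identify perfect matchings with permutation matrices. For $h\ge2$ there are at most $n^{2h}$ graphs with at most $h$ edges.

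\subsection{Propagation, rounding and formulations}
\label{sec:model}

We write each equation as two inequalities. A box is described by a vector $u$ with two coordinates per variable: $u_{(j,+)}$ is the upper bound of $w_j$, and $u_{(j,-)}$ is minus its lower bound. Inclusion of boxes is then the order $\le$. For $s=(j,\pm)$ let $\bar s=(j,\mp)$, and for $a_{ij}\ne0$ let $s_{ij}=(j,\operatorname{sign}a_{ij})$. A box is nonempty and unchanged by bound strengthening exactly when the bounds of its integer variables are integers and
\begin{align}
u_s+u_{\bar s}&\ge0 &&\text{for all } s,\label{eq:nonempty}\\
|a_{ij}|\,u_{s_{ij}}&\le b_i+\sum_{j'\ne j:\ a_{ij'}\ne0}|a_{ij'}|\,u_{\bar s_{ij'}} &&\text{whenever } a_{ij}\ne0.\label{eq:rows}
\end{align}
We call such a box a \emph{fixed point}. These conditions are preserved by componentwise maxima and by limits. So a bounded box $B$ that contains a fixed point contains a largest one, denoted $\Prop(B)$. Otherwise we set $\Prop(B)=\emptyset$. This is the model of~\cite{PDFP}. The guard accepts a set of fixings if $\Prop$ of the resulting box is nonempty. Every feasible point, viewed as a box, is a fixed point.

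CPR takes an LP point and an order of the integer variables, and starts from $B=\Prop(B_0)$. It gives each variable $w_j$ in turn the value $v$ of its current domain that is nearest to its LP value, and replaces $B$ by $\Prop(B\cap\{w_j=v\})$. If the box becomes empty, the values already assigned are kept and the rest are chosen arbitrarily.

\begin{assumption}\label{ass:form}
(i) The variables of~\eqref{eq:milp} include a binary $x_e$ for every edge $e$ of $K_{n,n}$. (ii) Every perfect matching $x$ extends to a feasible point $w$. (iii) The box $B_0$ is bounded, with integer bounds for the integer variables.
\end{assumption}

We call such a MILP a \emph{formulation}. Its coefficients may be arbitrary real numbers. We may declare any $k$ auxiliary integer variables \emph{wide}, and the other integer variables are then \emph{narrow}. The \emph{size} is the number of variables, plus the number of nonzeros, plus the domain sizes of the narrow variables.

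Part (iii) loses nothing for the lower bound, because we can shrink $B_0$ to a bounded box that contains one extension of each matching. The bound also applies to implementations that stop propagation early, since these keep a box containing $\Prop(B)$.

\begin{example}\label{ex:hall}
In the standard model with $n=5$, fix a $3\times3$ block of $x$ to zero. Every equation keeps at least two free variables, so the guard accepts. Yet three left vertices now share two right vertices, and the LP relaxation is empty. This failure can be repaired by adding rows. The question is whether all such failures can be repaired at once.
\end{example}

\begin{example}\label{ex:slow}
Consider the rows $w_1\le w_2-\eta$ and $w_2\le w_1+\eta x$ with $w_1,w_2\in[0,1]$. After $x$ is fixed to $0$, propagation empties the box, but only after $\Theta(1/\eta)$ steps. So unrolling it gives a circuit whose size is unrelated to that of the formulation.
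\end{example}

\subsection{Spread graphs and sunflowers}
\label{sec:tools}

A random graph $H$ is \emph{$R$-spread} if $\Pr[\mu\subseteq H]\le R^{-|\mu|}$ for every graph $\mu$. A uniformly random perfect matching is $(n/3)$-spread, since $(n-\ell)!/n!\le(e/n)^\ell$.

\begin{lemma}\label{lem:spread}
(i) The union of independent $R_i$-spread graphs is $(\sum_i1/R_i)^{-1}$-spread. (ii) Conditioned on an event of probability at least $1/2$, an $R$-spread graph is $(R/2)$-spread. (iii) Let $H$ be $R$-spread and let $\mathcal E$ be an event of probability at least $2^{-d}$. Then there is a graph $\lambda$ with $|\lambda|\le d$, called a core, such that $H\setminus\lambda$ is $(R/2)$-spread conditioned on $\mathcal E$ and $\lambda\subseteq H$.
\end{lemma}
\begin{proof}
For (i), sum over the ways of distributing the edges of $\mu$ among the graphs. For (ii), use $2\le2^{|\mu|}$ when $\mu\ne\emptyset$. For (iii), choose $\lambda$ to maximize $(R/2)^{|\lambda|}\Pr[\mathcal E,\ \lambda\subseteq H]$. Comparison with $\emptyset$ gives $2^{-d}\le2^{-|\lambda|}$. Comparison with $\lambda\cup\mu$ gives the spread property.
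\end{proof}

\begin{theorem}[robust sunflowers~\cite{ALWZ,Rao,BCW}]\label{thm:robust}
There is a constant $K_0\ge1$ with the following property. Let $v\ge2$ and $0<\pi,\varepsilon_0\le1/2$. Every family of at least $(K_0\pi^{-1}\ln(v/\varepsilon_0))^v$ sets of size $v$ has a subfamily of two or more sets, with intersection $D$, for which the following holds. A random set that contains each element independently with probability $\pi$ contains $S\setminus D$, for some $S$ in the subfamily, with probability at least $1-\varepsilon_0$.
\end{theorem}

%======================================================================
\section{Monotone systems with connected solution sets}
\label{sec:systems}

In this section, we prove the result that handles continuous variables. Section~\ref{sec:graph} defines a random graph that has only small matchings but is hard to tell apart from a spread graph by looking at few edges. Section~\ref{sec:descent} shows that feedback does not help to tell them apart.

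\subsection{The random graph}
\label{sec:graph}

Fix $p\in(0,1/2]$. Let $C$ contain each vertex with probability $p$, and declare each edge \emph{open} with probability $p$, all independently. Let $\G$ consist of the open edges with at least one end in $C$. No matching in $\G$ has more than $|C|$ edges, and $\E|C|=2pn$.

Throughout this section $n\ge1/p$ and $2\le d\le n$, and we set
\begin{equation}\label{eq:params}
\varepsilon=n^{-8d},\qquad \varepsilon_0=n^{-12d},\qquad \rho=16e^3d\,\big(K_0p^{-2}\ln(4d/\varepsilon_0)\big)^2,\qquad R=9\rho .
\end{equation}
Then $R=O(d^3\ln^2n)$, with a constant that depends only on $p$. Also $\Pr[\lambda\subseteq\G]\ge p^{2d}>\varepsilon$ whenever $|\lambda|\le d$.

\begin{lemma}\label{lem:sunflower}
Let $1\le\ell\le2d$. Every family of at least $\rho^\ell$ graphs with $\ell$ edges has a subfamily $\mathcal F$, and a graph $\lambda$ properly contained in each $\mu\in\mathcal F$, such that
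\[
\Pr[\mu\setminus\lambda\subseteq\G\text{ for some }\mu\in\mathcal F]\ge1-\varepsilon_0 .
\]
\end{lemma}
\begin{proof}
At least a $2^{-\ell}$ fraction of the graphs touch the same number $v\le2\ell$ of vertices. Give the vertices of $K_{n,n}$ random labels from $\{1,\dots,v\}$. A given set of $v$ vertices gets distinct labels with probability $v!/v^v\ge e^{-2\ell}$. So we can fix a labeling and keep this fraction of the graphs, each with distinct labels.

The \emph{shape} of a graph is the set of ordered label pairs of its edges. There are at most $\binom{v^2}{\ell}\le(4e\ell)^\ell$ shapes. Hence at least $(\rho/(8e^3\ell))^\ell$ graphs share one shape. For each of them, let $S(\mu)$ consist of the edges and the left vertices of $\mu$. These sets have a common size between $2$ and $2\ell$. By~\eqref{eq:params}, Theorem~\ref{thm:robust} applies with $\pi=p^2$ and gives a subfamily $\mathcal F$ with intersection $D$. Let $\lambda$ be the set of edges in $D$.

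We group the elements outside $D$ into disjoint blocks of three kinds.
\begin{itemize}[nosep]
\item A left vertex outside $D$ is a block. It is \emph{good} if it lies in $C$.
\item An edge whose left end is outside $D$ is a block. It is good if it is open.
\item For a right vertex $b$ of some $\mu\in\mathcal F$, the edges of $\mu\setminus\lambda$ from $b$ to $D$, if any, form a block. It is good if $b\in C$ and all its edges are open.
\end{itemize}
A block of the third kind depends only on $b$, because all graphs have the same shape. So each $S(\mu)\setminus D$ is a union of blocks. The blocks are good independently. A block with $j$ elements is good with probability at least $p^{2j}$, which is the probability that the random set of Theorem~\ref{thm:robust} contains it. Thus, with probability at least $1-\varepsilon_0$, all blocks of some $\mu$ are good, and then $\mu\setminus\lambda\subseteq\G$.
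\end{proof}

\begin{lemma}\label{lem:hit}
Let $Y$ be a set of graphs with $\Pr[\G\in Y]>\varepsilon$, and let $H$ be $R$-spread. With probability at least $7/8$, every subgraph of $H$ with at most $2d$ edges is contained in some member of $Y$.
\end{lemma}
\begin{proof}
Suppose that some $\lambda$ with $|\lambda|\le2d$ is contained in a nonempty set of members of total probability at most $\varepsilon_0$, and in no others. Delete those members, and repeat while possible. Each $\lambda$ is used at most once, so we delete probability at most $n^{4d}\varepsilon_0=\varepsilon$. A nonempty set $Y'$ remains.

Call $\mu$ an \emph{obstacle} if $|\mu|\le2d$ and $\mu$ is a minimal graph contained in no member of $Y'$. Obstacles are nonempty. Suppose at least $\rho^\ell$ obstacles have $\ell$ edges, and apply Lemma~\ref{lem:sunflower} to them. By minimality, $\lambda$ lies in some member of $Y'$, so the members containing $\lambda$ have probability greater than $\varepsilon_0$. One of them therefore also contains $\mu\setminus\lambda$ for some $\mu\in\mathcal F$, which is impossible. Hence $H$ contains an obstacle with probability at most $\sum_{\ell\ge1}(\rho/R)^\ell=1/8$.
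\end{proof}

\subsection{A descent whose errors do not accumulate}
\label{sec:descent}

A \emph{table} $\theta$ assigns a value $\theta(\lambda)\in\R\cup\{-\infty\}$ to each graph $\lambda$ with $|\lambda|\le d$. Its value at an arbitrary graph $G$ is
\[
\theta[G]:=\max\{\theta(\lambda):\ \lambda\subseteq G,\ |\lambda|\le d\}.
\]
For example, the indicator of $e\in G$ is of this form.

A \emph{monotone system} of size $m$ has one rule $f_s(G,u)$ for each coordinate $s\in\{1,\dots,m\}$. A rule is either the value of a table at $G$, or a function of at most two coordinates of $u$. Rules of the second kind are nondecreasing, upper semicontinuous and bounded above, with values in $\R\cup\{-\infty\}$. The dependencies among coordinates may form cycles. The solution set is
\[
\Sol(G):=\{u\in\R^m:\ u\le f(G,u)\},
\]
and it grows with $G$.

\begin{theorem}[connected systems]\label{thm:connected}
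Consider a monotone system of size $m\le2^d/10$ in which every nonempty $\Sol(G)$ is connected. Let $H$ be a $4R$-spread random graph with $\Sol(H)\ne\emptyset$ always. Then $\Pr[\Sol(\G)=\emptyset]\le n^{-5d}$.
\end{theorem}

The proof runs an approximate propagation on tables. A single step may cut off the solutions of a few graphs $H$, and there is no useful bound on the number of steps. The point is that a solution that has been cut off is connected, inside $\Sol(H\cup H')$, to one that has not. This restores the error bound before every step.

\begin{proof}
Choose $z(H)\in\Sol(H)$ for each $H$ in the support, and fix $\delta\in(0,1]$. For a vector $\theta=(\theta_s)$ of real-valued tables, put $g(G):=f(G,\theta[G])$. Each $g_s$ is nondecreasing in $G$. Since a rule reads at most two tables, every $G$ has a subgraph $\mu$ with $|\mu|\le2d$ and $g_s(\mu)=g_s(G)$. Call $\theta$ \emph{admissible} if
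\begin{align}
\Pr\big[\lambda\subseteq\G,\ g_s(\G)\le\theta_s(\lambda)-\delta\big]&>\varepsilon\qquad\text{for all $s$ and all $|\lambda|\le d$},\label{eq:adm1}\\
\Pr\big[z(H)\le\theta[H]\big]&\ge1/2.\label{eq:adm2}
\end{align}
In Steps 1--4, $\theta$ is admissible.

\emph{Step 1: spread graphs have low values.} Let $|\lambda|\le d$, and let $U$ be a random graph such that $U\setminus\lambda$ is $R$-spread. We claim that
\begin{equation}\label{eq:low}
\Pr\big[g_s(U)\le\theta_s(\lambda)-\delta\big]\ge7/8 .
\end{equation}
Apply Lemma~\ref{lem:hit} to $U\setminus\lambda$ and to the set $Y$ of graphs in the event~\eqref{eq:adm1}. All members of $Y$ contain $\lambda$. So with probability at least $7/8$, the small subgraph $\mu$ with $g_s(\mu)=g_s(U)$ lies in some $G\in Y$. Then $g_s(U)\le g_s(G)\le\theta_s(\lambda)-\delta$.

\emph{Step 2: strict inequality on most pairs.} Let $H'$ be an independent copy of $H$, and put $U=H\cup H'$, which is $2R$-spread. Suppose the event $g_s(U)\ge\theta_s[U]$ had probability at least $2^{-d}$. Condition on it and on a core $\lambda$ as in Lemma~\ref{lem:spread}(iii). Then $U\setminus\lambda$ is $R$-spread and $g_s(U)\ge\theta_s(\lambda)$ always, contrary to~\eqref{eq:low}. Hence
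\begin{equation}\label{eq:strict}
g(U)<\theta[U]
\end{equation}
holds with probability at least $1-m2^{-d}$. Call $H$ \emph{typical} if, given $H$, inequality~\eqref{eq:strict} fails with probability at most $1/4$. By Markov's inequality, $H$ is typical with probability at least $1-4m2^{-d}$.

\emph{Step 3: connectedness.} Suppose that~\eqref{eq:strict} holds. Every $u\in\Sol(U)$ with $u\le\theta[U]$ satisfies
\[
u\le f(U,u)\le g(U)<\theta[U].
\]
So the set of these $u$ is both closed and open in $\Sol(U)$. If $z(H')\le\theta[H']$, this set contains $z(H')$, and so it is all of $\Sol(U)$. It then contains $z(H)$, which gives $z(H)\le g(U)$. With~\eqref{eq:adm2}, we obtain
\begin{equation}\label{eq:typical}
\Pr\nolimits_{H'}\big[z(H)\le g(H\cup H')\big]\ge1/4\qquad\text{for every typical }H.
\end{equation}

\emph{Step 4: inequality~\eqref{eq:adm2} improves itself.} Fix $s$, and consider the event that $H$ is typical and $z_s(H)>\theta_s[H]-\delta$. Suppose it had probability at least $2^{-d}$. Condition $H$ on it and on a core $\lambda$, and leave the distribution of $H'$ unchanged. By Lemma~\ref{lem:spread}, $U\setminus\lambda$ is $R$-spread. By~\eqref{eq:typical}, with probability at least $1/4$ we have $g_s(U)\ge z_s(H)>\theta_s(\lambda)-\delta$. This contradicts~\eqref{eq:low}. Summing over $s$ and adding the atypical graphs gives
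\begin{equation}\label{eq:margin}
\Pr\big[z(H)\le\theta[H]-\delta\one\big]\ge1-5m2^{-d}\ge1/2 .
\end{equation}

The entries of $\theta$ are also bounded below. Given $s$ and $\lambda$, by~\eqref{eq:adm2} and~\eqref{eq:low} some $H$ has both $z(H)\le\theta[H]$ and $g_s(H)\le\theta_s(\lambda)$. Then $z_s(H)\le g_s(H)\le\theta_s(\lambda)$. So every entry is at least $z_{\min}:=\min_{s,H}z_s(H)$.

\emph{Step 5: the descent.} Let $\Lambda$ be an upper bound on all rules. The vector of tables with all entries equal to $\Lambda+\delta$ is admissible. Start from it. While some $s$ and $\lambda$ satisfy
\begin{equation}\label{eq:step}
\Pr\big[\lambda\subseteq\G,\ g_s(\G)\le\theta_s(\lambda)-2\delta\big]>\varepsilon,
\end{equation}
decrease $\theta_s(\lambda)$ by $\delta$. This cannot increase $g$, so~\eqref{eq:adm1} is preserved. By~\eqref{eq:margin}, so is~\eqref{eq:adm2}. The entries stay above $z_{\min}$, so the process stops.

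At that point the events in~\eqref{eq:step} have total probability at most $mn^{2d}\varepsilon\le n^{-5d}$. For a graph $G$ outside all of them, the vector $u=\theta[G]$ satisfies
\[
u\le f(G,u)+2\delta\one,\qquad u\in[z_{\min},\Lambda+1]^m .
\]
The set of graphs for which such a vector exists shrinks as $\delta$ decreases, and there are finitely many graphs. So with probability at least $1-n^{-5d}$, the graph $\G$ has such a vector for every $\delta>0$. By compactness and upper semicontinuity, a limit point of these vectors lies in $\Sol(\G)$.
\end{proof}

The solution sets are convex, and hence connected, if all rules are concave. They are also connected if all rules are nonexpansive in the maximum norm, as in the Bellman inequalities of stochastic games. In that case, for solutions $u$ and $u'$, the solutions $\max\{u,u'-t\one\}$ with $t\ge0$ join $u$ to $\max\{u,u'\}$. We need only the following linear case.

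\begin{corollary}\label{cor:linear}
Let the polyhedra $Q(G)$ be defined by at most $m$ inequalities in at most $m$ variables, where $30m^2\le2^d$. Suppose that each inequality is either $u_s\le\kappa[G]$ for a table $\kappa$, or a fixed inequality $\alpha^\top u\le\beta$ with at most one positive coefficient. If $H$ is $4R$-spread and $Q(H)\ne\emptyset$ always, then $\Pr[Q(\G)=\emptyset]\le n^{-5d}$.
\end{corollary}
\begin{proof}
Each fixed inequality bounds one variable from above by an affine function with nonnegative coefficients. (If no coefficient is positive, add $u_1$ to both sides.) Introduce a coordinate for each table, for each partial sum of such a function, and for each partial minimum of the bounds on a variable. This gives at most $3m^2$ rules with at most two arguments each. One chosen point of each $Q(H)$ extends to a solution. Cap all rules by a constant that exceeds the coordinates of these finitely many solutions. The resulting monotone system has convex solution sets, and $\Sol(G)$ projects into $Q(G)$. Theorem~\ref{thm:connected} applies.
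\end{proof}

%======================================================================
\section{The lower bound for the assignment problem}
\label{sec:lower}

In this section, we add the integer variables, whose rounding disconnects the set of fixed points. Section~\ref{sec:lattice} gives a lemma that lets us fix the wide variables at one common value. Section~\ref{sec:guard} rounds the narrow variables in stages and proves the main theorem. Section~\ref{sec:rounding} derives its consequences for CPR.

\subsection{A common value for the wide variables}
\label{sec:lattice}

We use two known facts. The first is the reweighting lemma of Cohen et al.~\cite[Lemma~1]{CLMMPS}. For vectors $a_1,\dots,a_P\in\R^{k+1}$ and $\alpha>0$, there are weights $\omega_i\in[0,1]$, all but at most $(k+1)/\alpha$ of them equal to $1$, such that
\begin{equation}\label{eq:leverage}
(\omega_ia_i^\top v)^2\le\alpha\sum_{j}(\omega_ja_j^\top v)^2\qquad\text{for all $i$ and all }v\in\R^{k+1}.
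\end{equation}
The second is the $\varepsilon$-net theorem~\cite{HW}. For any distribution on $\R^k$ and $\eta\le1/2$, with probability at least $1/2$, a sample of $O((k/\eta)\ln(k/\eta))$ independent points meets every closed halfspace of probability at least $\eta$.

\begin{lemma}\label{lem:lattice}
Let $k\ge1$ and $q=4(k+1)^3$. Let $\zeta$ be uniform on a finite list of points of $\Z^k$ that are all congruent modulo $q$. For some $r=O(k^3\ln(2k))$, there is a point $\zeta^*\in\Z^k$ that lies in the convex hull of $r$ independent copies of $\zeta$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Choose an affine subspace $L$ of least dimension $j$ such that $\Pr[\zeta\in L]\ge1-\frac{k-j}{2(k+1)}$. This probability is at least $1/2$. Condition on $\zeta\in L$. By minimality, every proper affine subspace of $L$ misses more than a $\frac1{2(k+1)}$ fraction of the remaining $P$ points.

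Put $K=2(k+1)^2$, and apply~\eqref{eq:leverage} to the vectors $(1,\zeta)$ with $\alpha=K/P$. At most a $\frac1{2(k+1)}$ fraction of the weights differ from $1$. So the points of weight $1$ include an affine basis $\zeta_0,\dots,\zeta_j$ of $L$. A sum of squares is at most the largest absolute value times the sum of the absolute values. Hence~\eqref{eq:leverage} gives, for every affine function $X$,
\begin{equation}\label{eq:flat}
\omega|X|\le K\,\E[\omega|X|]\qquad\text{at each point of the list.}
\end{equation}

The weighted mean $\bar\zeta=\E[\omega\zeta]/\E[\omega]$ lies in $L$, and the vectors $(\zeta_i-\zeta_0)/q$ are integral. Rounding the coordinates of $\bar\zeta-\zeta_0$ in this basis gives an integer point
\[
\zeta^*=\bar\zeta+\sum_{i=1}^j t_i(\zeta_i-\zeta_0)/q,\qquad |t_i|\le1/2 .
\]
Let $X$ be affine with $X(\zeta^*)=0$. By~\eqref{eq:flat} at $\zeta_0,\dots,\zeta_j$,
\[
|\E[\omega X]|\le|X(\bar\zeta)|\le\frac{kK}{q}\,\E[\omega|X|]\le\tfrac12\E[\omega|X|].
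\]
So $\E[\omega\max\{X,0\}]\ge\frac14\E[\omega|X|]$. By~\eqref{eq:flat} again, either $\Pr[X>0]\ge1/(4K)$ or $X$ vanishes on $L$. Undoing the conditioning, every closed halfspace containing $\zeta^*$ has probability at least $1/(8K)$. A sample that meets all these halfspaces has $\zeta^*$ in its convex hull, so the $\varepsilon$-net theorem completes the proof.
\end{proof}

\subsection{The guard accepts almost every random graph}
\label{sec:guard}

For a graph $G$, let $B_G$ be the box obtained from $B_0$ by fixing $x_e=0$ for all $e\notin G$ and also for $e=(1,1)$. The extra fixing is used in Section~\ref{sec:rounding}.

\begin{theorem}[main lower bound]\label{thm:main}
For every $p\in(0,1/2]$ there is $c>0$ such that the following holds for all large $n$. Let $0\le k\le n^{1/7}$ and
\[
d=\Big\lfloor\frac{c\,n^{1/3}}{(k+1)\ln n}\Big\rfloor .
\]
If a formulation satisfies Assumption~\ref{ass:form} and has $k$ wide variables and size $N\le2^{d/4}$, then
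\[
\Pr\big[\Prop(B_{\G})\ne\emptyset\big]\ge1-n^{-d}.
\]
\end{theorem}
\begin{proof}
Take $q$ and $r$ from Lemma~\ref{lem:lattice}, or $q=r=1$ if $k=0$. Since $r=O((k+1)^3\ln n)$ and $R=O(d^3\ln^2n)$, we can choose $c$ so that
\begin{equation}\label{eq:choice}
n/(12r)\ge4R .
\end{equation}
Since $k\le n^{1/7}$, we also have $d=\Omega(n^{4/21}/\ln n)$ and $q^k=2^{o(d)}$.

Let $u^0$ be the vector of $B_0$, and let $\mathcal N$ be the set of coordinates of the narrow variables, so that $|\mathcal N|\le2N$. Let $\mathcal K$ be the set of vectors $u\le u^0$ that satisfy~\eqref{eq:nonempty} and~\eqref{eq:rows} and are integral on the wide variables. It is compact and closed under componentwise maxima. For each perfect matching $M$, fix a feasible extension. Let $z(M)\in\mathcal K$ be the vector of this one-point box, and let $\zeta(M)\in\Z^k$ list the values of its wide variables.

\emph{Step 1: rounding in stages.} For $s\in\mathcal N$, let $h^0_s(G)$ be the coordinate $s$ of $B_G$, and define
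\[
h^{\tau+1}_s(G):=\big\lfloor\max\{u_s:\ u\in\mathcal K,\ u_{\mathcal N}\le h^\tau(G)\}\big\rfloor .
\]
If the set is empty, all coordinates of $h^{\tau+1}(G)$ are $-\infty$. The vectors $h^\tau(G)$ are nonincreasing in $\tau$. While they are finite, they are integral, and the sum of their coordinates can drop by at most $2N$ in total.

Put $T=2N+1$. If $h^T(G)$ is finite, then $h^{\tau+1}(G)=h^\tau(G)$ for some $\tau<T$. The componentwise maximum of the maximizers at that stage lies in $\mathcal K$ and equals $h^\tau(G)$ on $\mathcal N$. It is therefore a fixed point inside $B_G$. So it suffices to show that $h^T(\G)$ is finite with probability at least $1-n^{-d}$.

\emph{Step 2: tables for the stages.} We construct tables $\kappa^\tau=(\kappa^\tau_s)_{s\in\mathcal N}$, sets $Y_\tau$ of graphs and sets $\mathcal M_\tau$ of perfect matchings such that
\begin{equation}\label{eq:invariant}
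\kappa^\tau[G]\le h^\tau(G)\quad(G\in Y_\tau),\qquad\qquad z_{\mathcal N}(M)\le\kappa^\tau[M]\quad(M\in\mathcal M_\tau).
\end{equation}
Each $h^0_s$ is a constant or the indicator of an edge, so it is given by a table $\kappa^0_s$. Let $Y_0$ contain all graphs, and let $\mathcal M_0$ contain the matchings that avoid $(1,1)$.

Given stage $\tau$, let $\kappa^{\tau+1}_s(\lambda)$ be the largest $t\in[-\infty,u^0_s]$ with
\begin{equation}\label{eq:quantile}
\Pr\big[\G\in Y_\tau,\ \lambda\subseteq\G,\ h^{\tau+1}_s(\G)<t\big]\le n^{-5d}.
\end{equation}
Obtain $Y_{\tau+1}$ from $Y_\tau$ by removing the graphs in these events, for all $s$ and $\lambda$, with $t=\kappa^{\tau+1}_s(\lambda)$. Let $\mathcal M_{\tau+1}$ contain the $M\in\mathcal M_\tau$ with $z_{\mathcal N}(M)\le\kappa^{\tau+1}[M]$. Then~\eqref{eq:invariant} holds at stage $\tau+1$. Moreover,
\begin{equation}\label{eq:lossY}
\Pr[\G\notin Y_T]\le T\cdot2N\cdot n^{2d}\cdot n^{-5d}\le n^{-2d}.
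\end{equation}

\emph{Step 3: few matchings are lost.} Fix $\tau$, a coordinate $s\in\mathcal N$, and a congruence class modulo $q$. Consider the matchings $M\in\mathcal M_\tau$ that have $\zeta(M)$ in this class and $z_s(M)>\kappa^{\tau+1}_s[M]$. We claim that they form less than a $2^{-d}$ fraction of all perfect matchings.

Suppose not. Lemma~\ref{lem:spread}(iii) gives a core $\lambda$ such that $M\setminus\lambda$ is $(n/6)$-spread when $M$ is uniform among those of these matchings that contain $\lambda$. Let $t$ be the least value of $z_s(M)$ among them. It is an integer with $\kappa^{\tau+1}_s(\lambda)<t\le u^0_s$. So~\eqref{eq:quantile} fails for this $t$.

Apply Lemma~\ref{lem:lattice} to $\zeta(M)$ to obtain $\zeta^*$. Draw $r$ independent copies $M_1,\dots,M_r$ of $M$, and condition on $\zeta^*$ lying in the convex hull of the $\zeta(M_i)$. (For $k=0$ there is no conditioning.) By Lemma~\ref{lem:spread} and~\eqref{eq:choice}, the graph $H=(M_1\cup\dots\cup M_r)\setminus\lambda$ is $4R$-spread.

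Let $Q(G)$ be the set of real vectors $u\le u^0$ that satisfy~\eqref{eq:nonempty} and~\eqref{eq:rows}, fix the wide variables at $\zeta^*$, and obey
\[
u_s\ge t,\qquad u_{\mathcal N}\le\kappa^\tau[G\cup\lambda].
\]
Then $Q(G)\subseteq\mathcal K$. By~\eqref{eq:invariant}, the convex combination of the $z(M_i)$ that yields $\zeta^*$ lies in $Q(H)$. Each coordinate of $G\mapsto\kappa^\tau[G\cup\lambda]$ is again given by a table, and every other inequality of $Q(G)$ has at most one positive coefficient. There are $O(N)$ variables and inequalities. So Corollary~\ref{cor:linear} gives $\Pr[Q(\G)=\emptyset]\le n^{-5d}$.

Since~\eqref{eq:quantile} fails, some $G\in Y_\tau$ has $\lambda\subseteq G$, $h^{\tau+1}_s(G)<t$ and $Q(G)\ne\emptyset$. A point $u\in Q(G)$ satisfies $u_{\mathcal N}\le\kappa^\tau[G]\le h^\tau(G)$ and $u_s\ge t$. Hence $h^{\tau+1}_s(G)\ge t$, a contradiction.

Summing over stages, coordinates and classes, the fraction of matchings outside $\mathcal M_T$ is at most $1/n+T\cdot2N\cdot q^k2^{-d}$. This is below $1/2$ for large $n$.

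\emph{Step 4: conclusion.} Let $Y$ be the set of $G\in Y_T$ for which $h^T(G)$ is not finite, and suppose that $\Pr[\G\in Y]>\varepsilon$. By Lemma~\ref{lem:hit} and Step~3, some $M\in\mathcal M_T$ has each of its subgraphs with at most $d$ edges contained in a member of $Y$. Fix $s\in\mathcal N$. By~\eqref{eq:invariant}, one such subgraph $\lambda$ has $\kappa^T_s(\lambda)\ge z_s(M)$. A graph $G\in Y$ containing $\lambda$ then has $h^T_s(G)\ge z_s(M)>-\infty$, a contradiction. With~\eqref{eq:lossY}, $h^T(\G)$ is finite except with probability at most $n^{-2d}+\varepsilon\le n^{-d}$.
\end{proof}

Take $p<1/2$, so that $\G$ almost never has a perfect matching. Then the guard accepts infeasible fixings on every formulation of size at most $2^{d/4}$. For instance, suppose that $n$ is large and a formulation has at most $2^{n^{1/6}}$ variables and nonzeros. If its guard rejects all infeasible fixings, then more than $n^{1/7}$ of its integer variables have more than $2^{n^{1/6}}$ values each.

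\subsection{Consequences for rounding}
\label{sec:rounding}

The accepted fixings are ones that CPR makes by itself. We describe two settings in terms of the random vertex set $C$. In both, the assignment variables are decided before any auxiliary variable. Their LP value $\xs$ is doubly stochastic, so it is a convex combination of perfect matchings and extends to an LP point of every formulation.

\paragraph{Setting A: ranking by fractionality.} Let $S$ and $S'$ be the left and right vertices outside $C$, other than vertex $1$ on each side. For any $\eta\in(0,n^{-3}]$, let
\[
\xs=\tfrac1n\one\one^\top-\eta\,(\one_S-|S|e_1)(\one_{S'}-|S'|e_1)^\top .
\]
This point can be arbitrarily close to the barycenter of the assignment polytope. The variables are ranked by increasing fractionality, with arbitrary ties. This is the ranking of FP~2.0 without its random swaps.

\paragraph{Setting B: random ranking.} Let $F$ consist of the $3n$ edges $(i,j)$ with $j-i\in\{0,1,2\}$ modulo $n$. Let $\xs$ be any doubly stochastic matrix with entries below $1/2$ whose support is $F$ together with the edges that meet $C$. The variables with LP value $0$ come first, as in the batch-first schedule of~\cite{PDFP}. The others follow in uniformly random order.

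Such matrices exist. Since $F$ contains a Hamiltonian cycle, each edge $e$ lies in a perfect matching of $F\cup\{e\}$. Mix the average of these matchings, over the edges meeting $C$, with the uniform point on $F$, using weights $1/10$ and $9/10$.

\begin{theorem}[CPR ends far from feasibility]\label{thm:cpr}
Let $\gamma\in(0,1)$ and $p=\gamma/6$, and let the formulation be as in Theorem~\ref{thm:main}, with $n$ large. In Settings A and B, with probability at least $1-2^{-d}$, CPR returns an $\xt$ whose $\ell_1$ distance from every doubly stochastic matrix is at least $(1-\gamma)n$.
\end{theorem}
\begin{proof}
Suppose that $\Prop(B_{\G})\ne\emptyset$ and that the order begins with a set $Z$ of variables that are fixed to zero in $B_{\G}$. All LP values are below $1/2$. By induction along $Z$, the current box contains $\Prop(B_{\G})$, so the value $0$ is available and CPR chooses it. This is the argument used for the guard in~\cite{PDFP}. Hence $\xt$ vanishes on $Z$, and its distance from a doubly stochastic matrix is at least the mass of that matrix on $Z$.

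In Setting A, take $Z=(S\times S')\cup\{(1,1)\}$. When $S$ and $S'$ are nonempty, these are exactly the entries below $1/n$, so they come first. Every doubly stochastic matrix has mass at least $|S|+|S'|-n\ge n-2-|C|$ on $Z$.

In Setting B, generate the order from independent uniform times in $[0,1]$, and call an edge open if its time exceeds $1-p$. Let $Z$ consist of the edges that are outside the support of $\xs$ or not open. They come first, and none lies in $\G$. Every other edge meets $C$ or belongs to the set $F'$ of open edges of $F$. So the mass on $Z$ is at least $n-|C|-|F'|$.

The sum $|C|+|F'|$ is binomial with mean $5pn$. It exceeds $6pn-2$ with probability $e^{-\Omega(n)}$. Theorem~\ref{thm:main} now gives the claim in both settings.
\end{proof}

For comparison, nearest rounding returns the zero matrix in both settings, at distance exactly $n$. Propagation on any formulation within the size bound improves on this by at most $\gamma n$.

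%======================================================================
\section{General integers make CPR exact}
\label{sec:universal}

In this section, we show that polynomially many wide variables remove the obstacle for every pure binary program. We store the binary vector as the digits of one integer $t$. Each row then becomes a condition on one digit of a multiple of $t$, as in Kronecker's substitution. Propagation moves the two bounds of $t$ until both encode feasible points.

\paragraph{The construction.} Let the program have $n$ binaries and $m$ rows $a^\top x\le\beta$ with integer data. Let the integer $L\ge1$ bound $\|a\|_1$ and $|\beta|$ for all rows, and put $\Lambda=4L+4$. For each $j$ we add a separate copy of the following variables and rows.

List the binaries as $\xi_0,\dots,\xi_{n-1}$ with $\xi_{n-1}=x_j$, and index the coefficients of each row accordingly. Introduce an integer $t\in[0,\Lambda^n-1]$. Introduce also integers $q_0,\dots,q_{n-2}$ and one integer $q_a$ per row, all in $[-3\Lambda^n,3\Lambda^n]$. With $q_{n-1}:=0$ and $\alpha_a:=\Lambda^n+\sum_ia_i\Lambda^{n-1-i}>0$, add the rows
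\begin{align}
0&\le t-\Lambda^{i+1}q_i-\Lambda^i\xi_i\le\Lambda^i-1 &&(0\le i<n),\label{eq:digit}\\
-(L+\tfrac12)\Lambda^{n-1}&\le\alpha_at-\Lambda^nq_a\le(\beta+\tfrac12)\Lambda^{n-1} &&\text{for each row.}\label{eq:product}
\end{align}
In total we add $n(n+m)$ variables and $2n(n+m)$ inequalities, of polynomial encoding length.

\begin{theorem}[exact formulations]\label{thm:universal}
Every feasible point of the binary program has a unique extension to the new formulation. After any set of binaries is fixed, $\Prop$ returns the empty box if and only if the fixings have no feasible completion. If the program is feasible, CPR returns a feasible point for every LP point and every order that ranks the binaries first.
\end{theorem}
\begin{proof}
\emph{Step 1: the encoding.} For integer values, the rows~\eqref{eq:digit} say that $t=\sum_i\xi_i\Lambda^i$, and they determine the $q_i$. Now let $t=\sum_iy_i\Lambda^i$ for any $y\in\{0,1\}^n$. Expanding the product gives
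\[
\alpha_at=\Lambda^nq+\Lambda^{n-1}(a^\top y+\vartheta),\qquad q\in\Z,\quad|\vartheta|\le\frac{L}{\Lambda-1}<\frac14 .
\]
Since $\Lambda>2L+1$, an integer $q_a$ satisfies~\eqref{eq:product} if and only if $q_a=q$ and $a^\top y\le\beta$. These values lie within the stated bounds, which proves the first claim.

\emph{Step 2: the bounds of $t$ encode feasible points.} Take any fixed point, and write $\overline v$ and $\underline v$ for the bounds of a variable $v$. For $i<n-1$, apply~\eqref{eq:rows} to $t$ in the right inequality of~\eqref{eq:digit}, and to $q_i$ in the left one. This gives
\[
\Lambda^i\underline\xi_i\le\overline t-\Lambda^{i+1}\overline q_i\le\Lambda^i\overline\xi_i+\Lambda^i-1 .
\]
So digit $i$ of $\overline t$ in base $\Lambda$ lies in the domain of $\xi_i$. For $i=n-1$, use $x_j$ in place of $q_i$. This gives $0\le\overline t-\Lambda^{n-1}\overline x_j\le\Lambda^{n-1}-1$, so the leading digit of $\overline t$ equals $\overline x_j$. In the same way, the pair $(\overline t,\overline q_a)$ satisfies~\eqref{eq:product}.

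By Step~1, the digits of $\overline t$ form a feasible binary point that lies in the current domains and has $x_j=\overline x_j$. The same argument with lower bounds gives one with $x_j=\underline x_j$. This holds for every $j$. So in a fixed point, every value left in the domain of a binary occurs in a feasible point within the current binary domains.

\emph{Step 3: the guard and CPR.} Feasible points are fixed points, so $\Prop$ never removes one. Together with Step~2, this proves the second claim. It also shows that each decision of CPR on a binary leaves a feasible completion. Once all binaries are fixed, $\overline t$ and $\underline t$ have the same digits in every copy, and the bounds of the $q_i$ and $q_a$ coincide by uniqueness. The box is then a single feasible point.
\end{proof}

Computing $\Prop$ on these formulations decides an NP-hard problem, and propagation may need exponentially many steps. So no argument based only on the monotonicity of the rules and the number of nonzeros could prove Theorem~\ref{thm:main}. In our proof, connectedness supplies the missing property.

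%======================================================================
\section{Conclusion}
\label{sec:conclusion}

We have studied how far reformulation can strengthen CPR when propagation runs to its limit. With binary and continuous variables, and at most $n^{1/7}$ wide integers, no compact formulation that keeps every assignment lets propagation match the LP. With polynomially many wide integers, CPR becomes exact on every pure binary program.

Several questions remain. We do not know the optimal exponent in Theorem~\ref{thm:main}. We also do not know how many wide variables a compact formulation of the assignment problem needs; our bounds are $n^{1/7}$ and $O(n^4)$. Theorem~\ref{thm:cpr} concerns one rounding, not the number of pump iterations. It does not cover the random swaps of FP~2.0, rankings that decide auxiliary variables first, or reductions that discard feasible assignments.

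\end{document}
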